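# COMPARING IMPORTANCE SAMPLING AND THE METROPOLIS ALGORITHM WHEN THE WEIGHTS ARE MONOTONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take as base chain the random-scan Gibbs sampler of a product measure on a finite space. Take a target whose importance weights are monotone in each coordinate and which gives no point more than half of its mass. We show that the largest variance of the Metropolis estimate, over mean-zero functions of unit $L^q$ norm ($2\le q\le\infty$), is at most an absolute constant times the largest variance of the importance sampling estimate. Both chains start in stationarity. The dimension, the marginals and the sample size are arbitrary. The main tool is an inequality of Harris type for capacities.

## 1. Introduction

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ be a product of finite totally ordered sets, and let $\sigma$ be a product of strictly positive probabilities $\sigma_i$. The base chain $K$ picks a coordinate $i$ uniformly and redraws it from $\sigma_i$. Let $\pi$ be another probability on $\mathcal X$, not a point mass, and put $w=\pi/\sigma$. There are two standard ways of using $K$ to estimate $\pi(f)=\sum_x f(x)\pi(x)$.

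*Metropolis.* Accept a move $x\to y$ proposed by $K$ with probability $\min(1,w(y)/w(x))$. This defines a chain $M$ on the support of $\pi$. From a stationary run $Y_1,\dots,Y_N$ of $M$, form

$$\hat\mu_M(f)=\frac1N\sum_{t=1}^N f(Y_t).$$

*Importance sampling.* From a stationary run $X_1,\dots,X_N$ of $K$, form

$$\hat\mu_I(f)=\frac1N\sum_{t=1}^N w(X_t)f(X_t).$$

Bassetti and Diaconis [1] compared the two estimates on the hypercube and for independent proposals, which is the case $d=1$. Apart from the estimation of a rare event, they found Metropolis to be comparable or better. All of their comparisons have a common feature: the sets $\mathcal X_i$ can be ordered so that $w$ is nondecreasing in each coordinate. Call such weights *monotone*. Does monotonicity alone prevent Metropolis from losing badly?

Every product target has monotone weights. So do many dependent targets, among them attractive lattice gases, the hard-core and random-cluster models, and $\sigma$ conditioned on an increasing event. For these the Metropolis chain may be exponentially slow, so the question is whether importance sampling must then fail as well.

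We show that it must. Because of the rare-event example, the estimates are compared over a class of functions. For $2\le q\le\infty$, let $R_{q,N}(M)$ and $R_{q,N}(I)$ be the maxima of $\operatorname{Var}\hat\mu_M(f)$ and $\operatorname{Var}\hat\mu_I(f)$ over all $f$ with $\pi(f)=0$ and $\|f\|_{L^q(\pi)}\le1$. As in [1], the functions are centered. The asymptotic variance of $\hat\mu_I$ is then also that of its self-normalized version. Put $\pi_*=\max_x\pi(x)$. Our main result, Proposition 5.5, is that for monotone weights

$$R_{q,N}(M)\le \frac{C}{(1-\pi_*)^2}\,R_{q,N}(I)\qquad\text{for all } N\ge1 \text{ and } 2\le q\le\infty,\tag{1.1}$$

where $C$ is an absolute constant. The inequality fails without monotonicity, and some dependence on $\pi_*$ is necessary.

For $d=1$, Liu [12] diagonalized $M$, and Deligiannidis and Lee [5] showed that importance sampling always has the smaller asymptotic variance. For reversible base chains, Franks and Vihola [8] gave comparisons in both directions. Their bound for Metropolis involves $1/\min w$, which is infinite for a conditioned measure. Kim and Rao [11] give drift conditions under which $M$ inherits a positive spectral gap.

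The closest earlier work concerns the uniform distribution on an increasing set $A\subset\{0,1\}^d$. Ding and Mossel [6] began its study. Fei and Ferreira Pinto [7] bounded the relaxation time by $2d/\sigma(A)$, and Chang, Sun and Yu [3] gave an inductive proof of a bound of the same order. Chen and Peres [4] obtained mixing time $O(d\log d)$ at fixed density. These bounds see $A$ only through $\sigma(A)$ and do not yield (1.1). Indeed, $N R_{2,N}(I)$ can be smaller than $d/\sigma(A)$ by a factor of order $d$ (Example 6.3).

We take from [6] and [7] the idea of playing Harris's inequality [10] against a one-sided Dirichlet form. Our convex correction for passing to sections is in the spirit of [3], and the truncation in Section 5 is Maz'ya's [13]. The new ingredient is Proposition 4.3, in which capacities take the place of probabilities.

Section 2 collects the facts needed about variances and capacities. The capacity inequality is proved for the hypercube in Section 3 and for general products in Section 4. Section 5 deduces (1.1), a bound for individual functions and a bound on the relaxation time. Section 6 contains examples. Throughout, $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$.

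## 2. Variances and capacities

The symbols $E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the product measure on the space at hand. When a coordinate $i$ is fixed, $f_a$ denotes the section $x_i=a$ of $f$, a function on the product of the other coordinates. Let $P_i$ average out coordinate $i$ and put $L=\sum_i(I-P_i)$, so that $K=I-L/d$. Define

$$\mathcal E_i(f)=\langle f,(I-P_i)f\rangle=\sum_{a<b}\sigma_i(a)\sigma_i(b)\|f_a-f_b\|^2,\qquad \|f\|_*^2=\|f\|^2+\sum_i\mathcal E_i(f).$$

The one-sided Dirichlet form is

$$D(f)=\sum_iD_i(f),\qquad D_i(f)=\sum_{a<b}\sigma_i(a)\sigma_i(b)\|(f_a-f_b)_+\|^2.$$

It vanishes exactly on nondecreasing functions.

The $P_i$ are commuting orthogonal projections. A joint eigenfunction has *level* $k$ if exactly $k$ of them annihilate it, and then $L$ multiplies it by $k$. Hence

$$G:=(I+L)^{-1}=\int_0^1T_\rho\,d\rho,\qquad T_\rho:=\prod_i\big(\rho I+(1-\rho)P_i\big).\tag{2.1}$$

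In particular $G$ preserves positivity. Also $\langle h,Gh\rangle=\max_\varphi\langle h,\varphi\rangle^2/\|\varphi\|_*^2$. Write $\sigma^2_\infty(\hat\mu)=\lim_N N\operatorname{Var}\hat\mu$.

**Proposition 2.1.** *(a) For every $f$,*

$$d\langle wf,Gwf\rangle\le\sigma_\infty^2(\hat\mu_I(f))+d\,\pi(f)^2.$$

*(b) If $\pi(f)=0$, then*

$$\operatorname{Var}\hat\mu_I(f)\ge\tfrac14\min(1,d/N)\langle wf,Gwf\rangle,\qquad \sigma^2_\infty(\hat\mu_I(f))\le4d\langle wf,Gwf\rangle.$$

*(c) If $M$ is irreducible and $\pi(f)=0$, then*

$$\operatorname{Var}\hat\mu_M(f)\le\min\Big(\pi(f^2),\ \frac2N\langle f,(I-M)^{-1}f\rangle_\pi\Big),$$

*and $\sigma^2_\infty(\hat\mu_M(f))=2\langle f,(I-M)^{-1}f\rangle_\pi-\pi(f^2)$.*

*Proof.* For a reversible chain, a unit eigenfunction with eigenvalue $\lambda<1$ contributes to the variance the amount

$$S_N(\lambda)=\frac1{N^2}\sum_{s,t\le N}\lambda^{|s-t|}=\frac1N\Big(\frac{1+\lambda}{1-\lambda}-\frac{2\lambda(1-\lambda^N)}{N(1-\lambda)^2}\Big).$$

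This is at most $1$. Since $0\le 1-\lambda^N\le N(1-\lambda)$, it is also at most $2/(N(1-\lambda))$. This gives (c).

For $K$, level $k\ge1$ has $\lambda=1-k/d\ge0$. Thus $NS_N\to 2d/k-1$, which lies between $d/(k+1)$ and $4d/(k+1)$. For each $s$ there are at least $\min(N,d/2k)$ indices $t$ with $|s-t|\le d/2k$, and for these $\lambda^{|s-t|}\ge1/2$. So $S_N\ge\min(1,d/N)/4k$. Now (a) and (b) follow by expanding $wf$, whose mean is $\pi(f)$. □

For $V\ge0$ define the *capacity*

$$c(V)=\min_fQ_V(f),\qquad Q_V(f)=\|f\|_*^2+E[V(1-f)^2].$$

Let $f_V$ be the minimizer, and put $\nu_V=V(1-f_V)$ and $m(V)=E[V(1-f_V)^2]$. These definitions also make sense on the empty product, where $L=0$.

**Lemma 2.2.** *(a) We have $0\le f_V\le1$ and*

$$c(V)=Ef_V=E\nu_V=\langle\nu_V,G\nu_V\rangle+m(V)\le\min(1,EV).$$

*Moreover $Q_V(f)\ge c(V)+E[V(f-f_V)^2]$ for all $f$.*

*(b) If $\nu$ vanishes where $V$ does, then, with $0/0=0$,*

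$$c(V)\ge2E\nu-\langle\nu,G\nu\rangle-E[\nu^2/V].$$

*Equality holds for $\nu=\nu_V$.*

*(c) We have $c(V)-c(V')\le E(f_V-f_{V'})_+\le E(V-V')_+$. For $u,v\ge0$,*

$$\sqrt{c(u^2)}-\sqrt{c(v^2)}\le\|(u-v)_+\|.$$

*(d) The derivative of $c$ at $V$ in the direction $W$ is $E[W(1-f_V)^2]$. On $1/2\le t\le3/2$, the function $c(tV)$ and its first two derivatives are $\lesssim c(V)$ in absolute value.*

*Proof.* The minimizer solves $(I+L)f_V=\nu_V$. With $J_V=(I+L+V)^{-1}$, this reads $f_V=J_VV$, or $1-f_V=J_V1$. The Neumann series of $(1+d+V-\sum P_i)^{-1}$ shows that $J_V$ preserves positivity. Also $Q_V(f_V)=\langle f_V,\nu_V\rangle+\langle1-f_V,\nu_V\rangle$ and $Q_V(0)=EV$. These facts, and the expansion of $Q_V$ about its minimum, give (a).

For (b), add the inequalities $\|f\|_*^2\ge2\langle\nu,f\rangle-\langle\nu,G\nu\rangle$ and $V(1-f)^2\ge2\nu(1-f)-\nu^2/V$. The equality case follows from (a).

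If $W\ge V$, then $f_W-f_V=J_W[(W-V)(1-f_V)]\ge0$. Taking $W=\max(V,V')$ gives

$$E(f_V-f_{V'})_+\le c(W)-c(V')\le Q_W(f_{V'})-Q_{V'}(f_{V'})\le E(V-V')_+.$$

For the rest of (c), test $Q_{u^2}$ on $f=f_{v^2}$ and use $\|u(1-f)\|\le\|v(1-f)\|+\|(u-v)_+\|$.

For (d), differentiate $c(V)=1-\langle1,J_V1\rangle$. With $\phi=1-f_{tV}$, the first two derivatives of $c(tV)$ are $m(tV)/t$ and $-2\langle V\phi,J_{tV}V\phi\rangle$. The operator $V^{1/2}J_{tV}V^{1/2}$ has norm at most $1/t$, so the second derivative is at most $2m(tV)/t^2$ in absolute value. Finally $m(tV)\le c(tV)\le\frac32c(V)$. □

The next lemma says how much capacity is lost on passing to sections. The term $-c(V)^2$ drives the proof in Section 3.

**Lemma 2.3.** *Let $\bar c_i=\sum_a\sigma_i(a)c(V_a)$, the sections being taken in coordinate $i$. Then $c(V)/2\le\bar c_i\le c(V)$, and*

$$\sum_i\big(c(V)-\bar c_i\big)\le c(V)-c(V)^2-m(V).$$

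*Proof.* For every $f$,

$$Q_V(f)=\sum_a\sigma_i(a)Q_{V_a}(f_a)+\mathcal E_i(f).\tag{2.2}$$

Since $\mathcal E_i(f)\le\|f\|^2$, the last term lies between zero and the sum. This gives the first claim.

Put $\nu=\nu_V$ and $G_i=(I+L-(I-P_i))^{-1}$. Lemma 2.2(b), applied to each section of $\nu$, gives $c(V)-\bar c_i\le\langle\nu,(G_i-G)\nu\rangle$. The operator $\sum_i(G_i-G)$ annihilates constants. On level $k\ge1$ it is multiplication by

$$k\Big(\frac1k-\frac1{k+1}\Big)=\frac1{k+1}.$$

So the sum is at most $\langle\nu,G\nu\rangle-(E\nu)^2$, and Lemma 2.2(a) finishes the proof. □

## 3. The hypercube

Call a pair of functions $(u,v)$ *admissible* if $u,v\ge0$ and $uv=0$. Two nonzero nondecreasing functions cannot form an admissible pair. The following is a quantitative form of this fact.

**Proposition 3.1.** *For every strictly positive product measure on $\{0,1\}^d$ and every admissible pair,*

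$$c(u^2)\,c(v^2)\lesssim D(u)+D(v).\tag{3.1}$$

The proof examines a pair for which a regularized form of (3.1) is extremal. Put

$$F(t)=t+t^2/2,\qquad\Phi(u,v)=F(c(u^2))\,F(c(v^2)).$$

On $[0,1]$ we have $t\le F(t)\le3t/2$ and $1\le F'(t)\le2$. Fix $\eta>0$, and put $H_i(u)=D_i(u)+\eta\|u\|^2$ and $H=\sum_iH_i$. On a section, $H$ is the sum over the remaining coordinates. Thus

$$H(u)=\sum_a\sigma_i(a)H(u_a)+H_i(u).\tag{3.2}$$

Let $\kappa>0$ be the least constant such that

$$\Phi(u,v)\le\kappa\big(H(u)+H(v)\big)\tag{3.3}$$

for all admissible pairs on all products formed from a subset of the given coordinates. On the empty product both sides vanish. On any other,

$$\Phi\le\tfrac94\min(1,\|u\|^2\|v\|^2),\qquad H(u)+H(v)\ge\eta(\|u\|^2+\|v\|^2).$$

So the ratio tends to zero both at the origin and at infinity. Therefore $\kappa$ is finite, and equality holds in (3.3) for some pair with $\Phi>0$.

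Fix such a pair and the product on which it lives. It suffices to prove $\kappa\lesssim1$, since we may then let $\eta\to0$. Write $U=u^2$, $V=v^2$, $\alpha=c(U)$, $\beta=c(V)$ and $\Phi=\Phi(u,v)$.

For a coordinate $i$, let $p=\sigma_i(1)$ and $\bar p=1-p$. Let $\alpha_a=c(U_a)$ and $\beta_a=c(V_a)$, with $\sigma_i$-averages $\bar\alpha$ and $\bar\beta$. Define the nonnegative quantities

$$B_i=\beta(\alpha-\bar\alpha)+\alpha(\beta-\bar\beta),\qquad \Gamma_i=p\bar p\,\big[\beta(\alpha_1-\alpha_0)^2+\alpha(\beta_1-\beta_0)^2\big],$$

$$s_{i,a}=\kappa\big(H(u_a)+H(v_a)\big)-\Phi(u_a,v_a),\qquad s_i=\sum_a\sigma_i(a)s_{i,a}.$$

The harmful coordinates are those along which the two capacities move in opposite directions. To measure them, put

$$\Theta_i=\begin{cases}p\bar p\,(\alpha_1-\alpha_0)\,E(V_0-V_1)_+&\text{if }\alpha_1>\alpha_0\text{ and }\beta_1<\beta_0,\\ p\bar p\,(\beta_1-\beta_0)\,E(U_0-U_1)_+&\text{if }\beta_1>\beta_0\text{ and }\alpha_1<\alpha_0,\\0&\text{otherwise.}\end{cases}$$

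**Lemma 3.2.** *For each $i$, $\kappa H_i(u)+\kappa H_i(v)\le3B_i+4\Theta_i$. Moreover $\sum_iB_i\le2\alpha\beta$, and*

$$\sum_is_i+\frac14\sum_i\Gamma_i+\frac12\alpha\beta(\alpha+\beta)\le4\sum_i\Theta_i.\tag{3.4}$$

*Proof.* The bound on $\sum B_i$ follows from Lemma 2.3.

The average of $F(\alpha_a)$ is $F(\bar\alpha)+\frac12p\bar p(\alpha_1-\alpha_0)^2$, and likewise for $\beta$. Since $\bar\alpha\ge\alpha/2$ and $\bar\beta\ge\beta/2$, the product of the two averages is at least $F(\bar\alpha)F(\bar\beta)+\Gamma_i/4$. By Lemma 2.2(c), the covariance of $F(\alpha_a)$ and $F(\beta_a)$ is at least $-4\Theta_i$. Using (3.2), equality in (3.3) and the convexity of $F$, we get

$$\begin{aligned}\kappa H_i(u)+\kappa H_i(v)+s_i&=\Phi-\sum_a\sigma_i(a)\Phi(u_a,v_a)\\&\le F(\beta)F'(\alpha)(\alpha-\bar\alpha)+F(\alpha)F'(\beta)(\beta-\bar\beta)-\tfrac14\Gamma_i+4\Theta_i.\end{aligned}\tag{3.5}$$

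The first claim follows.

Now sum (3.5) over $i$. The left side becomes $\Phi+\sum s_i$. We have $F'(\alpha)(\alpha-\alpha^2)\le F(\alpha)-\alpha^2/2$. So by Lemma 2.3 the first two terms on the right sum to at most

$$2\Phi-\tfrac12\alpha\beta(\alpha+\beta)-\big[F(\beta)F'(\alpha)m(U)+F(\alpha)F'(\beta)m(V)\big].$$

The bracket is the derivative of $\Phi(\sqrt t\,u,\sqrt t\,v)$ at $t=1$. This function is at most $t\Phi$ by (3.3), with equality at $t=1$. Hence the bracket equals $\Phi$, and (3.4) follows. □

Extremality can be used a second time, by rescaling a single section.

**Lemma 3.3.** *For each $i$, $\kappa\,\Theta_i\lesssim\Theta_i+\Gamma_i+s_i+(\alpha+\beta)B_i$.*

*Proof.* Drop the index $i$ from $B$, $\Gamma$, $\Theta$ and $s$. By symmetry we may assume $\Delta:=\alpha_1-\alpha_0>0$ and $\beta_1<\beta_0$. Put

$$\delta=(v_0-v_1)_+,\qquad\ell=E(V_0-V_1)_+=\langle v_0+v_1,\delta\rangle,$$

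so that $\Theta=p\bar p\Delta\ell$. Let $a\in\{0,1\}$ be a value of least probability, and put $\theta=\sigma_i(a)\le2p\bar p$.

*Step 1: elementary bounds.* Test (2.2) on the function with sections $f_{V_0}$ and $f_{V_1}$. Since $Ef_{V_1}<Ef_{V_0}$, Lemma 2.2(c) gives

$$\beta-\bar\beta\le p\bar p\,E|f_{V_0}-f_{V_1}|\le2p\bar p\,\ell.$$

The same test for $U$ gives $\alpha-\bar\alpha\le p\bar p(\alpha_0+\alpha_1)$. If $\Delta>\alpha$, then $\alpha_0+\alpha_1\le3\Delta$, because $\alpha_0\le\bar\alpha\le\alpha$. So in all cases $\Delta(\alpha-\bar\alpha)\le\alpha(\alpha-\bar\alpha)+3p\bar p\Delta^2$. Therefore

$$\Delta B\le\alpha B+3\Gamma+2\Theta.\tag{3.6}$$

Since $\beta_0-\beta_1\le\ell$, we also have

$$\alpha_a\le\alpha+\Delta,\quad|\alpha-\alpha_a|\le(\alpha-\bar\alpha)+\Delta,\quad\beta_a\le\beta+\ell,\quad|\beta-\beta_a|\le2\ell.\tag{3.7}$$

*Step 2: the first variation.* Multiply the section $V_a$ by $t$ and leave everything else unchanged. The pair stays admissible, so the two sides of (3.3) have equal derivatives at $t=1$. Put

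$$g=f_V,\qquad\tilde m=E[V_a(1-g_a)^2],\qquad W=F(\alpha)F'(\beta)\tilde m-\kappa H(v_a).$$

By Lemma 2.2(d) and (3.2), equality of the derivatives says

$$\theta W=\kappa\big(\eta\theta\|v_a\|^2\pm p\bar p\langle v_a,\delta\rangle\big),$$

with the plus sign for $a=0$ and the minus sign for $a=1$. In both cases $\ell\le2\langle v_a,\delta\rangle+\|\delta\|^2$. Using $\theta\|v_a\|^2\le\|v\|^2$ and Lemma 3.2, we obtain

$$\kappa p\bar p\,\ell\le2\theta|W|+2\kappa H_i(v)\le2\theta|W|+6B+8\Theta.\tag{3.8}$$

*Step 3: comparison with the section.* By (3.3) on the section, the function

$$\psi(t)=\kappa\big(H(u_a)+tH(v_a)\big)-F(\alpha_a)F(c(tV_a))$$

is nonnegative, and $\psi(1)=s_{i,a}$. By Lemma 2.2(d), $|\psi''|\lesssim\alpha_a\beta_a$ on $[1/2,3/2]$. For $0<\varepsilon\le1/2$, Taylor's formula at $1\pm\varepsilon$ therefore gives

$$|\psi'(1)|\lesssim s_{i,a}/\varepsilon+\varepsilon\alpha_a\beta_a.$$

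Next put $r=Q_{V_a}(g_a)-\beta_a$. By (2.2), $\theta r\le\beta-\bar\beta$. By Lemma 2.2(a) and the triangle inequality, $|\sqrt{\tilde m}-\sqrt{m(V_a)}|\le\sqrt r$. Since $m(V_a)\le\beta_a$, this yields

$$|\tilde m-m(V_a)|\le\varepsilon\beta_a+2r/\varepsilon.$$

Now $\psi'(1)=\kappa H(v_a)-F(\alpha_a)F'(\beta_a)m(V_a)$, so

$$W=F(\alpha)F'(\beta)\big(\tilde m-m(V_a)\big)+\big[F(\alpha)F'(\beta)-F(\alpha_a)F'(\beta_a)\big]m(V_a)-\psi'(1).$$

The bracket is $\lesssim|\alpha-\alpha_a|+|\beta-\beta_a|$ in absolute value. Take $\varepsilon=\Delta/(2(\alpha+\Delta))$. The bounds just obtained and (3.7) give

$$\theta|W|\lesssim\theta\beta_a\big[(\alpha-\bar\alpha)+\Delta+\ell\big]+\frac{\alpha+\Delta}{\Delta}\,(B+s).$$

Here $\theta\beta_a(\alpha-\bar\alpha)\le B$, because $\theta\beta_a\le\beta$. Also $\theta\beta_a(\Delta+\ell)\le2p\bar p(\beta\Delta+2\ell)$, by (3.7) and $\beta_a,\Delta\le1$. Hence

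$$\Delta\,\theta|W|\lesssim(\alpha+\Delta)B+\Gamma+\Theta+s.$$

Multiply (3.8) by $\Delta$, insert this bound and apply (3.6). □

*Proof of Proposition 3.1.* Sum Lemma 3.3 over $i$. By Lemma 3.2, this gives $\kappa\sum\Theta_i\lesssim\sum\Theta_i$. Since $\alpha\beta>0$, (3.4) also shows that $\sum\Theta_i>0$. Thus $\kappa\lesssim1$. □

## 4. General product spaces

The constant in Proposition 3.1 does not depend on the biases of the coordinates. This lets us encode larger alphabets by bits.

**Lemma 4.1.** *Inequality (3.1) holds for admissible pairs on $\mathcal X$ if every $\sigma_i$ has an atom of mass at least $1/2$.*

*Proof.* Consider one coordinate, with law $\lambda$ and with $\lambda(o)\ge1/2$. Take independent bits $\xi_k$, $k\ne o$, with

$$P(\xi_k=1)=\frac{\lambda(k)}{\lambda\{j\le k\}}\quad(k>o),\qquad P(\xi_k=0)=\frac{\lambda(k)}{\lambda\{k\le j\le o\}}\quad(k<o).$$

Let $Z_i$ be the largest $k>o$ with $\xi_k=1$. If there is none, let it be the smallest $k<o$ with $\xi_k=0$. If there is none of these either, put $Z_i=o$. The products telescope, and $Z_i$ has law $\lambda$.

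For $k>o$, raising $\xi_k$ changes $Z_i$ only on an event of probability $\lambda\{j\le k\}$. On that event it moves $Z_i$ up to $k$ from a value with law $\lambda(\cdot\mid j<k)$. So in the one-sided form of the bits, the pair $a<k$ receives weight

$$\frac{\lambda(a)\lambda(k)}{\lambda\{j\le k\}}\le2\lambda(a)\lambda(k).$$

In the same way, a bit $k<o$ gives each pair $k<b$ with $b\le o$ the weight

$$\frac{\lambda(k)\lambda(b)}{\lambda\{k\le j\le o\}}\le2\lambda(k)\lambda(b).$$

Each pair occurs once. Use independent blocks of bits for the different coordinates and put $Z=(Z_1,\dots,Z_d)$. Then $D(u\circ Z)\le2D(u)$.

For a function $f$ of the bits, view $\bar f=E[f\mid Z]$ as a function on $\mathcal X$. By Jensen's inequality, $\mathcal E_i(\bar f)$ is at most the mean variance of $f$ over block $i$. This is at most the sum of $\mathcal E_k(f)$ over that block, since $I-\prod P_k\le\sum(I-P_k)$. Jensen's inequality applies also to the other terms of $Q$, so $Q_V(\bar f)\le Q_{V\circ Z}(f)$. Thus $c(V)\le c(V\circ Z)$. Now apply Proposition 3.1 to $u\circ Z$ and $v\circ Z$. □

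To remove the assumption on atoms we need a simpler inequality for bounded functions.

**Lemma 4.2.** *For functions $\alpha,\beta:\mathcal X\to[0,1]$,*

$$F(E\alpha)F(E\beta)\le E[F(\alpha)F(\beta)]+68\big(D(\sqrt\alpha)+D(\sqrt\beta)\big).$$

*Proof.* First let $d=1$. Then

$$EF(\alpha)\,EF(\beta)\ge F(E\alpha)F(E\beta)+\tfrac12\big(E\beta\operatorname{Var}\alpha+E\alpha\operatorname{Var}\beta\big).\tag{4.1}$$

The covariance of $F(\alpha)$ and $F(\beta)$ is

$$\sum_{a<b}\sigma(a)\sigma(b)\big(F(\alpha_b)-F(\alpha_a)\big)\big(F(\beta_b)-F(\beta_a)\big).$$

Consider a pair $a<b$ with $\alpha_b>\alpha_a$ and $\beta_b<\beta_a$. With $\delta=\sqrt{\beta_a}-\sqrt{\beta_b}$,

$$\begin{aligned}(\alpha_b-\alpha_a)(\beta_a-\beta_b)&=(\alpha_b-\alpha_a)(2\delta\sqrt{\beta_b}+\delta^2)\\&\le2\delta\sqrt{\beta_a}\,|\alpha_b-E\alpha|+2\delta\sqrt{\beta_b}\,|\alpha_a-E\alpha|+\delta^2\\&\le\tfrac18\big[\beta_a(\alpha_b-E\alpha)^2+\beta_b(\alpha_a-E\alpha)^2\big]+17\delta^2.\end{aligned}$$

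Since $F'\le2$, such pairs contribute at least $-\frac12E\beta\operatorname{Var}\alpha-68D(\sqrt\beta)$ to the covariance. The other negative terms are treated symmetrically. Together with (4.1), this proves the case $d=1$.

In general, put $\alpha^{(j)}=P_{j+1}\cdots P_d\alpha$, and define $\beta^{(j)}$ likewise. Apply the case $d=1$ to $\alpha^{(j)}$ and $\beta^{(j)}$ in coordinate $j$, average over the other coordinates, and sum over $j$. Minkowski's inequality gives $D_j(\sqrt{\alpha^{(j)}})\le D_j(\sqrt\alpha)$, and the same holds for $\beta$. The result follows. □

Combining the two lemmas gives the capacity inequality in general.

**Proposition 4.3.** *Let $\sigma$ be a strictly positive product measure on a product of finite totally ordered sets. If $u,v\ge0$ and $uv=0$, then*

$$c(u^2)\,c(v^2)\lesssim D(u)+D(v).$$

*Proof.* Let $\Omega_i=\mathcal X_i\cup\{*\}$, with mass $1/2$ at $*$ and mass $\sigma_i(a)/2$ at $a$. Put $\Omega=\prod\Omega_i$. Given $z\in\mathcal X$, map $\Omega$ to $\mathcal X$ by reading a star in coordinate $i$ as $z_i$. Write $u^z$ for the pullback of $u$. Order $\Omega_i$ by inserting $*$ just above $z_i$, so that the map preserves order.

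Put $\alpha(z)=c((u^z)^2)$ and $\beta(z)=c((v^z)^2)$. These capacities are computed on $\Omega$ and do not depend on the order. By Lemma 4.1,

$$\alpha(z)\beta(z)\lesssim D(u^z)+D(v^z).$$

Now let $z$ have law $\sigma$. Two independent points of $\Omega_i$ are both stars with probability $1/4$. Otherwise their images are independent with law $\sigma_i$. It follows that $E_zD(u^z)=\frac34D(u)$, and hence

$$E[\alpha\beta]\lesssim D(u)+D(v).\tag{4.2}$$

If $z$ and $z'$ differ only in coordinate $i$, then $u^z$ and $u^{z'}$ differ only where that coordinate is a star. Lemma 2.2(c) therefore gives

$$D(\sqrt\alpha)\le\tfrac12D(u),\qquad D(\sqrt\beta)\le\tfrac12D(v).\tag{4.3}$$

Finally, let $\nu=\nu_{u^2}$. The same observation about two stars shows that $E_z\langle\nu^z,T_\rho\nu^z\rangle=\langle\nu,T_{(1+3\rho)/4}\nu\rangle$. By (2.1) and $\nu\ge0$, we get $E_z\langle\nu^z,G\nu^z\rangle\le\frac43\langle\nu,G\nu\rangle$. Apply Lemma 2.2(b) on $\Omega$ to $\frac34\nu^z$ and average over $z$:

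$$E\alpha\ge\tfrac32c(u^2)-\tfrac9{16}\big(\tfrac43\langle\nu,G\nu\rangle+m(u^2)\big)\ge\tfrac34c(u^2).$$

Likewise $E\beta\ge\frac34c(v^2)$. Lemma 4.2, (4.2) and (4.3) finish the proof. □

## 5. Monotone weights

In this section $w$ is nondecreasing in each coordinate. Upward moves are always accepted, so $M$ is irreducible on the support of $\pi$. Since $\pi(x)M(x,y)=\sigma(x)K(x,y)\min(w(x),w(y))$ for $x\ne y$,

$$\mathcal E_w(g):=d\,\langle g,(I-M)g\rangle_\pi=\sum_i\sum_{a<b}\sigma_i(a)\sigma_i(b)\,E[w_a(g_a-g_b)^2].$$

For $h\ge0$ and $a<b$ we have $\sqrt{w_a}\,h_a-\sqrt{w_b}\,h_b\le\sqrt{w_a}\,(h_a-h_b)$. This gives the link with Section 4:

$$D(\sqrt w\,h)\le\mathcal E_w(h)\qquad(h\ge0).\tag{5.1}$$

*Metropolis.* Put $\gamma=\langle w,Gw\rangle$, and note that $\gamma\ge(Ew)^2=1$. Define

$$\mathcal A(f)=\langle w|f|,Gw|f|\rangle+\gamma\,\pi(f^2).$$

**Proposition 5.1.** *If $w$ is monotone and $\pi(f)=0$, then*

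$$\langle f,(I-M)^{-1}f\rangle_\pi\lesssim d\,\mathcal A(f).$$

*Proof.* The left side is the maximum of $d\,\pi(fg)^2/\mathcal E_w(g)$ over $g$. We may assume that zero is a median of $g$ under $\pi$. By the symmetry $g\mapsto-g$, it is enough to show

$$\pi(|f|g_+)^2\lesssim\mathcal A(f)\,\mathcal E_w(g).\tag{5.2}$$

Let $S=\{g\le0\}$, so that $\pi(S)\ge1/2$. For $k\in\mathbb Z$ put

$$S_k=\{2^k<g\le2^{k+1}\},\qquad h_k=\min\big(1,(2^{1-k}g-1)_+\big).$$

Then $h_k=1$ on $S_k$ and $h_k=0$ on $S$. Since $\sum_k2^{k-1}|h_k(x)-h_k(y)|=|g_+(x)-g_+(y)|$, we have $\sum_k4^{k-1}\mathcal E_w(h_k)\le\mathcal E_w(g)$.

Fix $k$ with $\pi(|f|1_{S_k})>0$, and consider the admissible pair

$$u=\sqrt{w/\gamma}\,(2h_k-1)_+,\qquad v=\sqrt{w/\gamma}\,(1-2h_k)_+.$$

By (5.1), $D(u)+D(v)\le8\mathcal E_w(h_k)/\gamma$. Optimizing Lemma 2.2(b) over multiples of $\nu$ gives

$$c(V)\ge\frac{(E\nu)^2}{\langle\nu,G\nu\rangle+E[\nu^2/V]}.$$

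Use $\nu=w|f|1_{S_k}$ for $V=u^2$, and $\nu=w1_S$ for $V=v^2$. As $G$ preserves positivity, we get

$$c(u^2)\ge\frac{\pi(|f|1_{S_k})^2}{\mathcal A(f1_{S_k})},\qquad c(v^2)\ge\frac1{8\gamma}.$$

Proposition 4.3 now yields

$$\pi(|f|1_{S_k})^2\lesssim\mathcal A(f1_{S_k})\,\mathcal E_w(h_k).$$

Positivity of $G$ also gives $\sum_k\mathcal A(f1_{S_k})\le\mathcal A(f)$. Since $\pi(|f|g_+)\le\sum_k2^{k+1}\pi(|f|1_{S_k})$, the Cauchy–Schwarz inequality proves (5.2). □

For $2\le q\le\infty$, let $\Lambda_q$ be the maximum of $\langle wf,Gwf\rangle$ over $\|f\|_{L^q(\pi)}\le1$. Let $\Lambda_q^0$ be the same maximum under the further condition $\pi(f)=0$. Then $\Lambda_q\ge\gamma\ge1$, and so

$$\mathcal A(f)\le2\Lambda_q\qquad\text{if }\|f\|_{L^q(\pi)}\le1.\tag{5.3}$$

Proposition 5.1, together with Proposition 2.1(a), (c) and (5.3), gives the following.

**Proposition 5.2.** *Suppose $w$ is monotone.*

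*(a) For every $f$ with $\pi(f)=0$,*

$$\sigma^2_\infty(\hat\mu_M(f))\lesssim\sigma^2_\infty(\hat\mu_I(|f|))+\big[\sigma^2_\infty(\hat\mu_I(1))+d\big]\,\pi(f^2).$$

*(b) The relaxation time of $M$, the inverse of its spectral gap, satisfies*

$$t_{\rm rel}\lesssim d\Lambda_2=d\,\max_\varphi\frac{\pi(\varphi^2)}{\|\varphi\|_*^2}.$$

*Importance sampling.* It remains to see that centering $f$ cannot help importance sampling much in the worst case.

**Lemma 5.3.** *Let $B=\{x:x_i=z_i\text{ for }i\in S\}$ and $r=\sum_{i\in S}(1-\sigma_i(z_i))$. If $\psi$ vanishes off $B$, then $r\langle\psi,G\psi\rangle\le\|\psi\|^2$. For every $\varphi$,*

$$\|\varphi1_B\|_*^2\le2\|\varphi\|_*^2.$$

*Proof.* We have

$$\langle\psi,T_\rho\psi\rangle\le\prod_{i\in S}\big(\rho+(1-\rho)\sigma_i(z_i)\big)\|\psi\|^2\le e^{-(1-\rho)r}\|\psi\|^2.$$

Integrating over $\rho$ gives the first claim.

Now take $\psi=\varphi1_B$. Then $\|\psi\|^4=\langle\psi,\varphi\rangle^2\le\langle\psi,G\psi\rangle\|\varphi\|_*^2$, so $r\|\psi\|^2\le\|\varphi\|_*^2$. For $i\notin S$ we have $\mathcal E_i(\psi)\le\mathcal E_i(\varphi)$, while $\sum_{i\in S}\mathcal E_i(\psi)=r\|\psi\|^2$. The second claim follows. □

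**Lemma 5.4.** $\Lambda_q\lesssim(1-\pi_*)^{-2}\Lambda_q^0$.

*Proof.* Put $\tau=(1-\pi_*)/3$. Choose $j\ge0$ as large as possible so that some set $B'=\{x_1=z_1,\dots,x_j=z_j\}$ has $\pi(B')>1-\tau$. Then $j<d$. Split $B'$ according to the value of $x_{j+1}$. Each piece has mass at most $1-\tau$. Either one piece has mass at least $\tau$, or some union of pieces has mass in $[\tau,2\tau]$. In both cases there is a set

$$B=B'\cap\{x_{j+1}\in Y\}\qquad\text{with}\qquad\tau\le\pi(B)\le1-\tau.$$

Multiplying $\varphi$ by the indicator of $\{x_{j+1}\in Y\}$ increases no term of $\|\varphi\|_*^2$ except possibly $\mathcal E_{j+1}$. That term remains at most $\|\varphi\|^2$. With Lemma 5.3, this gives $\|\varphi1_B\|_*\le2\|\varphi\|_*$, and hence $\|\varphi1_{B^c}\|_*\le3\|\varphi\|_*$.

Let $\|f\|_{L^q(\pi)}\le1$. The function

$$f'=f1_B-\frac{\pi(f1_B)}{\pi(B^c)}1_{B^c}$$

has $\pi(f')=0$ and $\|f'\|_{L^q(\pi)}\le2/\tau$. Therefore

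$$|\langle wf,\varphi1_B\rangle|=|\langle wf',\varphi1_B\rangle|\le\frac2\tau\sqrt{\Lambda_q^0}\,\|\varphi1_B\|_*.$$

The same holds with $B$ and $B^c$ exchanged. Adding the two bounds gives $|\langle wf,\varphi\rangle|\le(10/\tau)\sqrt{\Lambda_q^0}\,\|\varphi\|_*$ for all $\varphi$. □

We can now prove the main result.

**Proposition 5.5.** *There is an absolute constant $C$ with the following property. Let $K$ be the random-scan Gibbs sampler of a strictly positive product measure $\sigma$ on a product of finite totally ordered sets. Let $\pi$ be a probability with $\pi_*<1$ such that $\pi/\sigma$ is nondecreasing in each coordinate. Then, for stationary runs of every length $N\ge1$ and for every $2\le q\le\infty$,*

$$R_{q,N}(M)\le\frac C{(1-\pi_*)^2}\,R_{q,N}(I).$$

*Proof.* Proposition 2.1(c), Proposition 5.1 and (5.3) give

$$R_{q,N}(M)\lesssim\min(1,d\Lambda_q/N)\le\min(1,d/N)\,\Lambda_q.$$

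Proposition 2.1(b) gives $R_{q,N}(I)\ge\frac14\min(1,d/N)\Lambda_q^0$. Now apply Lemma 5.4. □

**Remark 5.6.** (a) There is no reverse inequality. For the biased product targets of [1, Section 3], importance sampling can be worse than Metropolis by a factor exponential in $d$.

(b) The comparison does not hold for each $f$ separately, by the rare-event example of [1, Remark 3.11]. Proposition 5.2(a) is a substitute. It charges importance sampling also for $\hat\mu_I(1)$, that is, for estimating the normalizing constant.

(c) We have not tried to optimize $C$ or the power of $1-\pi_*$.

## 6. Examples

In all four examples $\sigma$ is uniform on $\{0,1\}^d$. For lower bounds we use Proposition 2.1(c) in the form

$$\sigma^2_\infty(\hat\mu_M(f))\ge\frac{2\pi(f^2)^2}{\langle f,(I-M)f\rangle_\pi}-\pi(f^2).\tag{6.1}$$

**Example 6.1.** Monotonicity cannot be dropped. Let $d\ge2$ and $0<\varepsilon<1$. Put $w=2-\varepsilon$ if $x_1=x_2$, and $w=\varepsilon$ otherwise. Then $\pi_*\le1/2$. By Proposition 2.1(b), $\sigma_\infty^2(\hat\mu_I(f))\le8d\,\pi(f^2)$ for every centered $f$.

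The function $f=x_1+x_2-1$ is centered and bounded by one. It has $\pi(f^2)\ge1/2$ and $\langle f,(I-M)f\rangle_\pi=\varepsilon/2d$. So (6.1) gives $\sigma^2_\infty(\hat\mu_M(f))\ge d/\varepsilon-1$.

**Example 6.2.** Some dependence on $\pi_*$ is needed. Let $d=1$ and $\pi=(\varepsilon,1-\varepsilon)$, with $\varepsilon<1/2$. Up to a scalar there is one centered function. Normalize it by $\pi(f^2)=1$. For $N=1$, the Metropolis variance is $1$ and the importance sampling variance is $4\varepsilon(1-\varepsilon)$.

**Example 6.3.** The two sides of (1.1) can be of the same order while both are exponentially large. We use a set from [6]. Let $d\ge2k$, and let $\pi$ be uniform on $A=A_1\cup A_2$, where

$$A_1=\{x_1=\dots=x_k=1\},\qquad A_2=\{x_{k+1}=\dots=x_{2k}=1\}.$$

Here $w\le2^k$ and $\pi_*\le1/3$. Split $wf$ into two parts with disjoint supports, contained in $A_1$ and in $A_2$. Lemma 5.3 with $r=k/2$ gives $\Lambda_2\le4\cdot2^k/k$. Hence $\sigma^2_\infty(\hat\mu_I(f))\le16\,d2^k/k$ for all centered $f$ with $\pi(f^2)\le1$.

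The function $f=1_{A_1}-1_{A_2}$ is centered and bounded by one. It has $\pi(f^2)\ge2/3$ and $\mathcal E_w(f)\le k2^{-k}$. By (6.1), its asymptotic Metropolis variance is at least $\frac89d2^k/k-1$.

So as $N\to\infty$, both $NR_{q,N}(M)$ and $NR_{q,N}(I)$ have limits of order $d2^k/k$, for every $q$. For $k=d/2$, this is smaller than $d/\sigma(A)$ by a factor of order $d$.

**Example 6.4.** Proposition 5.2(b) sees the shape of an event as well as its probability. Let $\pi=\sigma(\cdot\mid A)$ with $A$ increasing. Let $W_k$ be the norm of the projection of $1_A$ on levels $1,\dots,k$.

Write $\varphi=\varphi'+\varphi''$, where $\varphi'$ is the projection on levels at most $k$. Then $\|\varphi''\|^2\le\|\varphi\|_*^2/k$. The function $(\varphi')^2$ involves only levels at most $2k$, and Bonami's lemma [14, Chapter 9] says that $\|(\varphi')^2\|\le3^k\|\varphi'\|^2$. Hence

$$E[1_A(\varphi')^2]\le\big(\sigma(A)+3^kW_{2k}\big)\|\varphi'\|^2.$$

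Proposition 5.2(b) therefore gives, for every $k\ge1$,

$$t_{\rm rel}\lesssim d\Big(1+\frac{3^kW_{2k}+1/k}{\sigma(A)}\Big).$$

Consider a sequence of increasing events with $\inf\sigma(A)>0$ that is noise sensitive in the sense of [2]. This means that $W_k\to0$ for each fixed $k$. Then $\limsup t_{\rm rel}/d$ is at most an absolute constant, however small $\inf\sigma(A)$ may be. The bound of [7] for this ratio is of order $1/\sigma(A)$.

Crossings of large rectangles of fixed shape in critical bond percolation on $\mathbb Z^2$ form such a sequence [2], [9]. For percolation conditioned on a crossing, the limiting bound is thus independent of the aspect ratio.
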